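# Minimax Sample Complexity Bounds for Solving Constrained Markov Decision Processes at All Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many samples from a generative model are needed to solve a tabular Constrained Markov Decision Process (CMDP) with $d$ constraints for *all* constraint thresholds at once. With $S$ states, $A$ actions and $H=1/(1-\gamma)$, we show that the answer under relaxed feasibility is
$$\tilde\Theta\left(\frac{SAH^3}{\epsilon^2}\cdot\min\left\{d,\ S,\ \frac{H^2\log(d+1)}{\epsilon^2}\right\}\right),$$
provided that $S$, $d$ and $H$ are at least logarithmic in $SA$. Under strict feasibility with Slater constant at least $\zeta$, the same formula holds with $\epsilon\zeta/H$ in place of $\epsilon$. A factor $d$ is therefore unavoidable at high accuracy, and with many states and constraints the rate is $\epsilon^{-4}$. By contrast, near-optimal policies for all Lagrange multipliers are known to cost only a factor $\log d$. We also determine how much fresh data removes the extra cost: under relaxed feasibility it is $H^3/\epsilon^2$ queries per threshold vector, up to logarithmic factors.

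## 1 Introduction

In Reinforcement Learning (RL), an agent learns from data how to act in a Markov Decision Process (MDP). When it must also respect budgets or safety requirements, the usual model is a CMDP (Altman, 1999), in which each of $d$ auxiliary value functions must reach a threshold.

Sample complexity bounds for CMDPs treat these thresholds as given. In applications they are often chosen last, after a designer has inspected what the learned model offers. One would like to query a simulator once and then trust the answer for any thresholds, including those selected by looking at the data.

The analysis of Buckley, Papathanasiou and Spanopoulos (2025) suggests what this might cost. Their relaxed feasibility bound exceeds the unconstrained rate by a factor $d$, which comes from a union bound over a $d$-dimensional grid of multipliers. They ask whether it can be reduced to $\log d$. However, the event controlled by that union bound does not involve the thresholds. This leads to our question: *is the factor $d$ the true price of solving the CMDP at all thresholds?*

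We show that it is, until $d$ reaches about $\min\{S,H^2/\epsilon^2\}$. Our contributions are the following:

- We prove matching upper and lower bounds for the all-thresholds problem, under both relaxed and strict feasibility. The lower bounds allow adaptive sampling and arbitrary output policies.
- We show that the same price arises when the thresholds are fixed and the guarantee must cover all initial distributions. The standard bounds for unconstrained MDPs include that guarantee at no extra cost.
- We identify a transition in the number of queries allowed after the thresholds are revealed. Below a constant times $H^3/\epsilon^2$, the full price remains. A logarithmic factor more reduces it to $\log(d+1)$.

## 2 Related Work

For unconstrained MDPs with a generative model, the minimax rate is $\tilde\Theta(SAH^3/\epsilon^2)$ (Azar et al., 2013; Li et al., 2020). For one constraint, Vaswani et al. (2022) obtained this rate under relaxed feasibility and $\tilde\Theta(SAH^5/(\epsilon^2\zeta^2))$ under strict feasibility. Multiple constraints were studied by HasanzadeZonuzy et al. (2021), Bai et al. (2022) and Buckley et al. (2025). The last work multiplies the two single-constraint rates by $d$ and $d^3$. These guarantees are stated for one threshold vector.

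A second line of work reuses one data set for many rewards. Serving all rewards costs a factor $S$ (Jin et al., 2020). For convex combinations of $d$ rewards, Wu et al. (2021) proved an episodic upper bound with a factor $\min\{d,S\}$. They also state a lower bound with this factor, but Wang (2026) observes that its key lemma fails for weights of unit $\ell_1$ norm. Qiu et al. (2024) give preference-free algorithms for Tchebycheff scalarizations.

Two works are closest to ours. Wang (2026) proved that, with a generative model, serving all convex combinations costs $\min\{S,\log(ed)\}$ up to other logarithms. Miryoosefi and Jin (2022) reduced constrained RL to serving all linear combinations, using bisection and fresh rollouts once the constraints are known. Our algorithm uses Wang's planning theorem and follows their reduction. Our lower bound shows that the fresh rollouts cannot be removed without a polynomial loss.

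The hard instances borrow a tree of nearly uniform distributions from Jin et al. (2020). Rare exits, action codes and decoding from the returned policies appear in Wang (2026). The new ingredient is a system of $O(m)$ constraints that forces the learner to answer $2^m$ correlation queries. Wang's construction uses $2^m$ rewards for the corresponding purpose.

## 3 Problem Formulation

### 3.1 CMDP Definition

There are $S$ states, $A$ actions, an unknown transition kernel $P$ and a discount factor $\gamma\in[0,1)$. The reward $c_0=r$ and the constraint functions $c_1,\dots,c_d$ are known and take values in $[0,1]$. Policies may be randomized and history-dependent. We write $V_f^\pi(\rho)=\mathbb E\sum_{t\ge0}\gamma^tf(s_t,a_t)$ with $s_0\sim\rho$, and $\mathbf V^\pi(\rho)=(V^\pi_{c_i}(\rho))_{i=0}^d$.

A **request** is an initial distribution $\rho$ together with thresholds $b\in[0,H]^d$. It defines the problem
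$$V^*(\rho,b)=\max_\pi V_r^\pi(\rho)\quad\text{s.t.}\quad V_{c_i}^\pi(\rho)\ge b_i\quad\forall i\in[d].$$
Its Slater constant is $\max_\pi\min_{i\in[d]}(V^\pi_{c_i}(\rho)-b_i)$.

### 3.2 Relaxed & Strict Feasibility Settings

Under **relaxed feasibility**, every feasible request is *admissible*, and a policy $\pi$ is *correct* if
$$V_r^\pi(\rho)\ge V^*(\rho,b)-\epsilon,\qquad V_{c_i}^\pi(\rho)\ge b_i-\epsilon\quad\forall i\in[d].$$

Under **strict feasibility**, a number $\zeta\in(0,H]$ is given. A request is admissible if its Slater constant is at least $\zeta$, and $\pi$ is correct if
$$V_r^\pi(\rho)\ge V^*(\rho,b)-\epsilon,\qquad V_{c_i}^\pi(\rho)\ge b_i\quad\forall i\in[d].$$

### 3.3 Sample Complexity

A query at $(s,a)$ returns an independent sample from $P(\cdot|s,a)$.

**Definition 1.** A *$(Q,q)$-learner* first makes at most $Q$ adaptive queries and stores a record $\mathcal D$. Given $\mathcal D$ and a request, it then makes at most $q$ further queries, may use fresh randomness, and returns a policy. It is *universal* if, for every $P$, the following holds with probability at least $1-\delta$ over $\mathcal D$: each admissible request is answered correctly with conditional probability at least $1-\delta$.

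Our main case is $q=0$. With deterministic answers, universality then means that all answers are correct simultaneously. We set
$$D(\epsilon)=\min\left\{d,\ S,\ \frac{H^2\log(d+1)}{\epsilon^2}\right\}.$$
A tilde hides powers of logarithms of $S,A,H,1/\epsilon,1/\zeta,1/\delta$. It never hides a dependence on $d$.

## 4 Methodology

### 4.1 Saddle-point Formulation

We treat the reward as one more constraint. For a level $\beta_0\in[0,H]$, let $\beta=(\beta_0,b)$. Let $\Lambda$ be the probability simplex on $\{0,\dots,d\}$. For a feasible request,
$$\beta_0\le V^*(\rho,b)\iff\max_\pi\min_{\lambda\in\Lambda}\lambda^\top(\mathbf V^\pi(\rho)-\beta)\ge0 .$$

### 4.2 Solving the saddle-point problem

Fix an accuracy $\alpha\in(0,H/5]$, and set
$$J=\lceil\log_2(16H/\alpha)\rceil,\qquad K=\lceil 4^J\log(4SA)/2\rceil .$$
Let $\mathcal N$ be the set of averages of $K$ of the functions $c_0,\dots,c_d$, with repetitions allowed.

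To *round* $\lambda$, we draw $K$ independent indices from $\lambda$ and average the corresponding functions. We repeat until the average is within $2^{-J}$ of $\lambda^\top c=\sum_i\lambda_ic_i$ in the supremum norm. By Hoeffding's inequality, each attempt succeeds with probability at least $1/2$.

Let $\hat P$ be an empirical kernel. For $f\in\mathcal N$, let $\hat\pi_f$ be a deterministic stationary optimal policy for $(\hat P,f)$, with ties broken by a fixed rule. The dual and primal updates are
$$\lambda_{t,i}\propto\exp\Big(-\frac{\alpha}{H^2}\sum_{t'<t}(\hat v_{t',i}-\beta_i)\Big),\qquad \pi_t=\hat\pi_{\mathrm{round}(\lambda_t)}.\tag{1}$$
Here $\hat v_t\in[0,H]^{d+1}$ estimates $\mathbf V^{\pi_t}(\rho)$.

### 4.3 Our approach

We consider two ways to compute $\hat v_t$.

- **Held-out evaluation** uses the value vector $\tilde{\mathbf V}^{\pi_t}(\rho)$ in a second, independent empirical kernel $\tilde P$. It needs no queries after the request arrives.
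- **Rollout evaluation** simulates $\pi_t$ from $\rho$, stopping before each transition with probability $1-\gamma$. It sets $\hat v_{t,i}=Hc_i(s,a)$ at the last pair $(s,a)$. This estimate is unbiased.

Rounding ensures that every request is answered from one library $\Pi=\{\hat\pi_f:f\in\mathcal N\}$. The algorithm never enumerates this library, but its size determines how many held-out samples suffice.

## 5 Algorithm

Let $R=1+\lceil\log_2(H/\alpha)\rceil$ and $T=\lceil 2H^2\alpha^{-2}\log(4R(d+2)/\delta)\rceil$.

> **Algorithm 1: Primal-dual algorithm for all requests**
>
> **Preparation.** Form $\hat P$ from $N_1$ samples per state-action pair. For held-out evaluation, form $\tilde P$ from $N_2$ further samples per pair.
>
> **Run$(\beta_0)$.** Apply (1) for $t=1,\dots,T$. Let $\bar\pi$ be the mixture that draws $t$ uniformly at time zero and then follows $\pi_t$. Accept if $\frac1T\sum_t\hat v_t\ge\beta-3\alpha$ in every coordinate.
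>
> **Answer to $(\rho,b)$.**
> 1. Call Run$(0)$ and store its mixture. Start with the interval $[0,H]$.
> 2. Repeat $R-1$ times: call Run at the midpoint. If it accepts, store its mixture and keep the upper half. Otherwise keep the lower half.
> 3. Return the last stored mixture.
>
> With rollouts, return an arbitrary policy if more than $2RTH$ queries would be needed.

The analysis uses two events, neither of which depends on the request.

- **(P)** For all $\lambda\in\Lambda$ and $f\in\mathcal N$ with $\|f-\lambda^\top c\|_\infty\le2^{-J}$, the policy $\hat\pi_f$ is $\alpha$-optimal at every state for $(P,\lambda^\top c)$.
- **(E)** For all $\pi\in\Pi$ and $0\le i\le d$, we have $\|\tilde V^\pi_{c_i}-V^\pi_{c_i}\|_\infty\le\alpha$.

We prove the following theorem in Appendix A.

**Theorem 1 (Primal-dual guarantee).** *Suppose that (P) holds and $(\rho,b)$ is feasible. Then the output of Algorithm 1 satisfies*
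$$V_r^{\bar\pi}(\rho)\ge V^*(\rho,b)-5\alpha,\qquad V_{c_i}^{\bar\pi}(\rho)\ge b_i-4\alpha\quad\forall i\in[d].$$
*With held-out evaluation this holds whenever (E) does. With rollout evaluation it holds with probability at least $1-\delta$.*

## 6 Concentration Proofs

The two events require different amounts of data.

**Theorem 2.** *With probability at least $1-\delta$:*

*(i) (P) holds, for a suitable $N_1=\tilde O(H^3\log(d+1)/\alpha^2)$;*

*(ii) both (P) and (E) hold, for suitable $N_1,N_2=\tilde O(H^3D(\alpha)/\alpha^2)$.*

*Proof sketch.* Part (i) is Wang's theorem. For part (ii), we count the library in three ways:
$$|\Pi|\le\min\{(K+1)^d,\ A^S,\ (d+1)^K\}.$$
The three logarithms give the three terms of $D$. Since $\tilde P$ is independent of $\Pi$, a union bound applies. Appendix B gives the full proof.

## 7 Relaxed Feasibility Bounds

Our main result shows that no learner improves on any of these three counts. For $\epsilon\le H/3$, define
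$$D^-(\epsilon)=\min\left\{d,\ S,\ \frac{H^2}{\epsilon^2}\Big(1+\frac{\log(d+1)}{\log(H/\epsilon)}\Big)\right\}\ \ge\ \frac{D(\epsilon)}{\log(H/\epsilon)}.$$

**Theorem 3.** *Consider relaxed feasibility, with $\epsilon\in(0,H]$ and $\delta\in(0,1)$.*

*(a) With $\alpha=\epsilon/5$ and held-out evaluation, Algorithm 1 is universal with*
$$Q=\tilde O\left(D(\epsilon)\frac{SAH^3}{\epsilon^2}\right),\qquad q=0.$$

*(b) With $\alpha=\epsilon/5$ and rollout evaluation, it is universal with*
$$Q=\tilde O\left(\frac{SAH^3\log(d+1)}{\epsilon^2}\right),\qquad q=\tilde O\left(\frac{H^3\log(d+1)}{\epsilon^2}\right).$$

*(c) There is an absolute constant $C$ with the following property. Suppose that $A\ge4$, $\min\{S,d,H\}\ge C\log(SA)$, $\epsilon\le H/C$ and $\delta\le1/10$. Then there are $r,c_1,\dots,c_d$ for which every universal learner with $q\le H^3/(C\epsilon^2)$ has*
$$Q\ge D^-(\epsilon)\,\frac{SAH^3}{C\epsilon^2}.$$
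*This holds even if $\rho$ is fixed and only requests with Slater constant $H/2$ must be served. If $\epsilon\le H/(C\log(SA))$, it also holds when $b$ is fixed and only $\rho$ varies.*

*Proof sketch.* Parts (a) and (b) follow from Theorems 1 and 2. For part (c), each of $\Omega(SA)$ state-action pairs $g$ hides a vector $\theta_g\in\{\pm1\}^m$. It does so through biases of relative size $\eta\asymp\epsilon/H$ in a distribution over $m$ pairs of absorbing states. For each $g$ and each $x\in\{\pm1\}^m$, we design a request that uses three groups of constraints.

1. *Address constraints* force the policy to use $g$.
2. *Pinning constraints*, built from a Hadamard matrix, force its actions at the absorbing states to follow the pattern $x$. An error of $\epsilon$ in each constraint permits an average error of only $O(\epsilon\sqrt m/H)$ per state. So pinning works up to $m\asymp H^2/\epsilon^2$.
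3. *Probe constraints* force the policy to cancel a bias proportional to $\eta\langle\theta_g,x\rangle/m$.

The size of this cancellation can be read from the returned policy. Maximizing it over $x$ recovers most of $\theta_g$, which requires $\Omega(mH/\eta^2)$ samples per pair on average. A product of Hadamard systems gives the remaining factor $\log d$. Appendix C gives the full proof.

For $d\le\min\{S,H^2/\epsilon^2\}$, part (c) gives $\Omega(dSAH^3/\epsilon^2)$. This is the rate of Buckley et al. (2025), so their factor $d$ cannot be improved once all thresholds are required.

For $d=S\ge H^2/\epsilon^2$, the complexity is $\tilde\Theta(SAH^5/\epsilon^4)$. Serving all linear scalarizations of the same functions costs only $\tilde O(SAH^3/\epsilon^2)$.

Part (b) is essentially a combination of Wang (2026) with Miryoosefi and Jin (2022). We include it because it shows that the condition on $q$ in part (c) is sharp up to logarithms.

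## 8 Strict Feasibility Bounds

To avoid all violations, we tighten the thresholds, as in Vaswani et al. (2022). The smaller tolerance now also enters the factor $D$, and the next theorem shows that this is unavoidable.

**Theorem 4.** *Consider strict feasibility, with $\epsilon,\zeta\in(0,H]$ and $\delta\in(0,1)$. Run Algorithm 1 with $\alpha=\epsilon\zeta/(10H)$ and thresholds $b+5\alpha$.*

*(a) With held-out evaluation, it is universal with $q=0$ and*
$$Q=\tilde O\left(\frac{SAH^5}{\epsilon^2\zeta^2}\cdot\min\left\{d,\ S,\ \frac{H^4\log(d+1)}{\epsilon^2\zeta^2}\right\}\right).$$

*(b) With rollout evaluation, it is universal with $Q=\tilde O\big(\frac{SAH^5\log(d+1)}{\epsilon^2\zeta^2}\big)$ and $q=\tilde O\big(\frac{H^5\log(d+1)}{\epsilon^2\zeta^2}\big)$.*

*(c) Suppose that $S,A,d,H,\epsilon,\delta$ satisfy the conditions of Theorem 3(c) and that $\zeta\le H/2$. Then there are $r,c_1,\dots,c_d$ for which every universal learner with $q\le H^5/(C\epsilon^2\zeta^2)$ has*
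$$Q\ge D^-(\epsilon\zeta/H)\,\frac{SAH^5}{C\epsilon^2\zeta^2},$$
*even if $\rho$ is fixed.*

*Proof sketch.* Mixing with a Slater policy shows that raising all thresholds by $\Delta$ loses at most $H\Delta/\zeta$ in reward, whatever $d$ is. For the lower bound, every action receives a copy that gives up its reward and adds $\zeta/H$ to every constraint function. An $\epsilon$-optimal policy gains at most $\epsilon\zeta/H$ from these copies, so it solves the relaxed problem to that accuracy. Appendix D gives the full proof.

Table 1 compares the results.

| Result | One data set serves | Relaxed: factor on $SAH^3/\epsilon^2$ | Strict: factor on $SAH^5/(\epsilon^2\zeta^2)$ |
|---|---|---|---|
| Vaswani et al. (2022) | one request, $d=1$ | $1$ (tight) | $1$ (tight) |
| Buckley et al. (2025) | one request | $d$ | $d^3$ |
| Wang (2026) | all linear scalarizations, no thresholds | $\min\{S,\log(ed)\}$ (tight) | – |
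| **This paper** | all requests | $D(\epsilon)$ (tight) | $D(\epsilon\zeta/H)$ (tight) |

*Table 1: Sample complexity with a generative model, up to the logarithms described in Section 3.3.*

## 9 Discussion

When $P$ is known, Lagrangian duality reduces a CMDP to a family of unconstrained MDPs. Our results show that this reduction does not preserve sample complexity when one data set must serve every problem. After $\tilde O(SAH^3\log(d+1)/\epsilon^2)$ queries, the library already contains a correct mixture for every request in the relaxed setting. All remaining samples are spent on finding the mixture weights. In our hard instances, even the optimal values and Slater constants of the hard requests are known in advance.

The same construction separates two ways of expressing preferences in multi-objective RL. Serving all objectives $\sum_iw_iV_{c_i}$ costs a factor $\log d$. Serving all objectives $\min_iw_iV_{c_i}$ costs at least a factor of order $D^-(\epsilon)$ (Remark 1 in Appendix C).

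## 10 Conclusion

We determined, up to logarithms that do not involve $d$, the sample complexity of solving a CMDP at all thresholds in both feasibility settings. The cost grows linearly in the number of constraints until it reaches the number of states or the inverse square of the normalized tolerance.

Two questions remain open. Our upper bounds return mixtures, and we have not shown that stationary policies attain the same rates. We have also located the transition in $q$ only up to a factor $\tilde O(\log(d+1))$.

## A Proofs for the Primal-Dual Algorithm (proof of Theorem 1)

*Proof.* Write $v_t=\mathbf V^{\pi_t}(\rho)$. Call a run *accurate* if
$$\Big\|\frac1T\sum_t(\hat v_t-v_t)\Big\|_\infty\le\alpha\qquad\text{and}\qquad\Big|\frac1T\sum_t\lambda_t^\top(\hat v_t-v_t)\Big|\le\alpha .$$
With held-out evaluation, (E) makes every run accurate.

With rollouts, first ignore the cap on queries. Each of the $d+2$ sums above is a martingale whose increments lie, conditionally, in intervals of length $H$. By the Azuma–Hoeffding inequality, some run is inaccurate with probability at most
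$$2R(d+2)e^{-2T\alpha^2/H^2}\le\delta/2 .$$
The cap is exceeded only if $\lceil2RTH\rceil$ independent coins of bias $1/H$ produce fewer than $RT$ stops. By Chernoff's bound, this has probability at most $e^{-RT/4}\le\delta/2$.

Now suppose that all runs are accurate. The losses $\hat v_{t,i}-\beta_i$ lie in $[-H,H]$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), with step size $\alpha/H^2$, gives
$$\frac1T\sum_t\lambda_t^\top(\hat v_t-\beta)-\min_i\frac1T\sum_t(\hat v_{t,i}-\beta_i)\le\frac{H^2\log(d+1)}{\alpha T}+\frac\alpha2\le\alpha.\tag{2}$$

If $\beta_0\le V^*(\rho,b)$, some policy has value vector at least $\beta$. Then (P) gives $\lambda_t^\top(v_t-\beta)\ge-\alpha$ for every $t$. By accuracy, the first term of (2) is at least $-2\alpha$, so the run accepts. In particular, Run$(0)$ accepts.

It follows that the upper end of the bisection interval is always at least $V^*(\rho,b)$. Its lower end is always the level of the stored, accepted run. The final interval has length at most $\alpha$, so the final stored level satisfies $\beta_0\ge V^*(\rho,b)-\alpha$. For that run, acceptance and accuracy give
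$$\mathbf V^{\bar\pi}(\rho)=\frac1T\sum_tv_t\ge\beta-4\alpha .\qquad∎$$

## B Concentration Proofs (proof of Theorem 2)

*Proof.* Let $L=\log(2SAH^2/(\alpha\delta))$. Part (i) is Lemma 1 below. For part (ii), we distinguish two cases.

Suppose first that $D(\alpha)<S$. Then $\log(d+1)\le D(\alpha)$, so Lemma 1 gives (P) with probability $1-\delta/2$ within the budget. An element of $\mathcal N$ is determined by $d$ multiplicities in $\{0,\dots,K\}$, and also by a list of $K$ indices. Since $K=O(H^2L/\alpha^2)$,
$$\log|\mathcal N|\le\min\{d\log(K+1),\ K\log(d+1)\}=O(L\,D(\alpha)).$$
Condition on $\hat P$, which fixes $\Pi$. Apply Lemma 2 to every $\pi\in\Pi$ and every $c_i$, with $\iota=\log(6S(d+1)|\mathcal N|/\delta)=O(L\,D(\alpha))$. A union bound gives (E) with probability $1-\delta/2$.

Suppose next that $D(\alpha)=S$. Apply Lemma 2, with accuracy $\alpha/4$, to both empirical kernels, all $A^S$ deterministic stationary policies and all state rewards in $\{0,1\}^S$. Here $\iota=\log(6S(2A)^S/\delta)=O(SL)$ suffices.

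The value of such a policy is linear in the vector $(f(s,\pi(s)))_s\in[0,1]^S$. The error bound therefore extends by convexity to every reward $f$ with values in $[0,1]$. This gives (E). It also shows that $\hat\pi_f$ is $\alpha/2$-optimal for $(P,f)$. Rounding adds at most $2H2^{-J}\le\alpha/8$, so (P) holds. ∎

**Lemma 1 (Wang, 2026, Theorem 4.1, with the cover of its Section 4.1).** *There is an absolute constant $C_1$ such that, if $N_1\ge C_1H^3L^3\log(d+1)/\alpha^2$, then (P) holds with probability at least $1-\delta/2$.*

Bounds of the next kind are known (Li et al., 2020). We include a short proof.

**Lemma 2.** *Fix a deterministic stationary policy $\pi$, a reward $f$ with values in $[0,1]$, $\alpha\in(0,H]$ and $\iota>0$. If $\tilde P$ uses $N\ge64H^3\iota/\alpha^2$ samples per pair, then $\|\tilde V_f^\pi-V_f^\pi\|_\infty\le\alpha$ with probability at least $1-3Se^{-\iota}$.*

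*Proof.* Restrict $P$, $\tilde P$ and $f$ to the actions of $\pi$. Put
$$V=V_f^\pi,\qquad z=\gamma(\tilde P-P)V,\qquad \tilde\sigma^2=\tilde P(V^2)-(\tilde PV)^2,$$
with squares taken coordinatewise. We apply the empirical Bernstein inequality (Audibert et al., 2009, Theorem 1) at each state. With probability at least $1-3Se^{-\iota}$,
$$|z|\le\gamma\tilde\sigma\sqrt{2\iota/N}+3H\iota/N .$$

Fix a state $s$. Let $\mu$ be row $s$ of $(I-\gamma\tilde P)^{-1}$, which is nonnegative and has mass $H$. Then $\tilde V^\pi_f(s)-V(s)=\langle\mu,z\rangle$, so it suffices to bound $Y=\langle\mu,|z|\rangle$. We have
$$\gamma^2\tilde\sigma^2\le\big(\gamma\tilde P(V^2)-V^2\big)+\big(V^2-(\gamma\tilde PV)^2\big).$$
The first bracket has $\mu$-sum $-V(s)^2\le0$. The second is at most $2H(1+|z|)$, because $V-\gamma\tilde PV=f-z$. Hence $\langle\mu,\gamma^2\tilde\sigma^2\rangle\le2H(H+Y)$. By Cauchy–Schwarz,
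$$Y\le2\sqrt{\frac{H^2\iota(H+Y)}N}+\frac{3H^2\iota}N\le2\sqrt{\frac{H^3\iota}N}+\frac Y2+\frac{5H^2\iota}N .$$
Thus $Y\le\alpha/2+10\alpha^2/(64H)\le\alpha$. ∎

## C Bounds under Relaxed Feasibility (proof of Theorem 3)

*Proof.* Parts (a) and (b) follow from Theorems 1 and 2, because (P) and (E) do not depend on the request. In part (b), $q\le2RTH$.

For part (c), we construct a family with a tolerance $\Delta>0$ and a bonus $\psi\in[0,1/2]$, both chosen later. Set
$$\tau=36\Delta/H,\qquad\eta=100\tau,$$
and assume that $\eta\le1/100$. Throughout, $C$ is sufficiently large.

**Dimensions.** Let $m_0$ be the largest power of two that is at most $\min\{d/4,S/8,\eta^{-2}\}$. Let $B\ge1$ be the largest integer with $(2m_0)^B\le d/2$ and $Bm_0\le S/8$. Put $m=Bm_0$.

Clearly $m\ge m_0=\Omega(\min\{d,S,H^2/\Delta^2\})$. If $\eta^{-2}$ attains the minimum defining $m_0$, we also have $m_0>\eta^{-2}/2$, $\log(2m_0)\le2\log(H/\Delta)$ and
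$$B\ge\frac12\min\left\{\frac{\log(d/2)}{\log(2m_0)},\ \frac S{8m_0}\right\}.$$
In all cases, therefore,
$$m=\Omega(D^-(\Delta)).\tag{3}$$

Let $W$ be an $m_0\times m_0$ Hadamard matrix. Let $\mathcal W\subset\{\pm1\}^m$ consist of all concatenations of $B$ signed rows of $W$. Then $\mathcal W=-\mathcal W$ and $|\mathcal W|\le d/2$. Multiplication by $W$ scales Euclidean norms by $\sqrt{m_0}$. So for any $z\in\mathbb R^m$ with blocks $z^{(1)},\dots,z^{(B)}$,
$$\max_{\omega\in\mathcal W}\langle\omega,z\rangle=\sum_i\|Wz^{(i)}\|_\infty\ge\sum_i\|z^{(i)}\|_2\ge\frac{\|z\|_1}{\sqrt{m_0}}.\tag{4}$$

**Dynamics.** There are $\lfloor A/2\rfloor$ base actions. Each has a *plain* and a *careful* version with identical transitions. A leftover action duplicates a plain one. Let $\operatorname{sgn}(a)=1$ if $a$ is a version of the first base action, and $\operatorname{sgn}(a)=-1$ otherwise.

Take a complete binary tree with $2^h$ leaves, where $S/16<2^h\le S/8$. At an internal node, the sign of the action selects the child. A *gadget* $g$ is a pair consisting of a leaf and a base action. There are $n\ge SA/48$ gadgets.

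Add absorbing states $y_{j,\sigma}$ for $j\in[m]$ and $\sigma=\pm1$. The unknown parameter is $\theta=(\theta_g)_g$, with each $\theta_g\in\{\pm1\}^m$. Under $P_\theta$, gadget $g$ stays at its leaf with probability $\gamma$. It moves to $y_{j,\sigma}$ with probability $(1-\gamma)p_g(j,\sigma)$, where
$$p_g(j,\sigma)=\frac{1+\sigma\eta\theta_{g,j}}{2m}.$$
This uses at most $S/2$ states. The others are absorbing and unreachable from the root.

From the root, every policy has the same normalized occupancy of the leaves:
$$\kappa=(1-\gamma)\sum_{t\ge0}\gamma^{h+2t}=\frac{\gamma^h}{1+\gamma}.$$
Since $h\ge1$ and $H\ge3(h+1)$, we have $1/3\le\gamma\kappa\le\kappa\le1/2$.

**Constraints.** Let $\ell=\lceil16\log n\rceil$. Choose codewords $\chi(g)\in\{\pm1\}^\ell$ at pairwise Hamming distance at least $\ell/4$. They exist because a random pair violates this condition with probability at most $e^{-\ell/8}\le n^{-2}$.

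Define the following features, each equal to zero wherever it is not specified:

- *address:* $\phi_k=\chi_k(g)$ on each gadget $g$, for $k\in[\ell]$;
- *pinning:* $\phi_\omega(y_{j,\sigma},a)=\omega_j\sigma\operatorname{sgn}(a)$, for $\omega\in\mathcal W$;
- *probe:* $\phi_*(y_{j,\sigma},a)=\operatorname{sgn}(a)$.

Let $\Phi$ consist of these features and their negatives. Then $|\Phi|\le d/2+2\ell+2\le d$, and we repeat constraints to obtain exactly $d$. Set
$$r=1-\mathbf 1\{\text{careful}\},\qquad c_\phi=\frac{1+\phi}4+\psi\,\mathbf 1\{\text{careful}\}\quad(\phi\in\Phi).$$
These functions take values in $[0,1]$ and do not depend on $\theta$.

Write $\phi(\pi)=V^\pi_\phi(\text{root})/H$, evaluated under $P_\theta$. For a gadget $g$ and $x\in\{\pm1\}^m$, define the targets
$$t_{\phi_k}=\kappa\chi_k(g),\qquad t_{\phi_\omega}=\frac{\gamma\kappa\langle\omega,x\rangle}{2m},\qquad t_{\phi_*}=0,\qquad t_{-\phi}=-t_\phi .$$
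Call $\pi$ *faithful to $(g,x)$* if $|\phi(\pi)-t_\phi|$ is at most $10^{-3}$ for address features and at most $\tau/3$ for the others.

**Varying the thresholds.** Request $(g,x)$ starts at the root and has thresholds $b_\phi=H(1+t_\phi)/4$. It does not depend on $\theta$. By Lemma 3, it is feasible with optimal value $H$.

The careful version of the policy in Lemma 3 has margin $\psi H$. No policy has a larger margin, as one sees by adding the constraints for $\phi$ and $-\phi$. So the Slater constant is $\psi H$.

Suppose that $\pi$ has reward value at least $H-\epsilon$ and violates no constraint by more than $\epsilon'$, where
$$\epsilon'+\psi\epsilon\le\Delta.\tag{5}$$
Its expected discounted number of careful actions is at most $\epsilon$, so the bonus contributes at most $\psi\epsilon$ to each constraint. Hence $\phi(\pi)\ge t_\phi-4\Delta/H$ for all $\phi\in\Phi$. Since $\Phi=-\Phi$, we get $|\phi(\pi)-t_\phi|\le4\Delta/H$. Thus $\pi$ is faithful.

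**Varying the initial distribution.** For this variant, label $2m+2\ell$ of the unused absorbing states $o_{j,\sigma}$ and $o'_{k,\sigma}$. We define modified features $\phi'$. On the tree and the states $y_{j,\sigma}$, divide the address features by $\ell$ and keep the others. On the labelled states, set
$$\phi'_\omega(o_{j,\sigma},\cdot)=-\gamma\kappa\omega_j\sigma/2,\qquad\phi'_k(o'_{k,\sigma},\cdot)=-\kappa\sigma,$$
with all other values zero and $(-\phi)'=-\phi'$. Build the constraint functions from $\phi'$ as before, and fix every threshold at $H/4$.

Request $(g,x)$ now uses the distribution $\rho$ with mass $1/3$ at the root, $1/(3m)$ at each $o_{j,x_j}$, and $1/(3\ell)$ at each $o'_{k,\chi_k(g)}$. Then
$$\frac{V^\pi_{\phi'}(\rho)}H=\begin{cases}(\phi(\pi)-t_\phi)/(3\ell)&\text{for address features,}\\(\phi(\pi)-t_\phi)/3&\text{otherwise.}\end{cases}$$
By Lemma 3, the request is again feasible with optimal value $H$. Under (5), the previous argument bounds the left side by $4\Delta/H$ in absolute value. So $\pi$ is faithful provided that $\Delta\le H/(12000\ell)$.

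**Conclusion.** Take $\psi=1/2$, $\epsilon'=\epsilon$ and $\Delta=3\epsilon/2$. The conditions on $\Delta$ follow from those on $\epsilon$. In either variant, every request $(g,x)$ is admissible and every correct answer is faithful. Lemma 5 shows that $q\le H/(8\eta^2)$ implies $Q\ge nmH/(6\eta^2)$. Substituting $\eta=3600\Delta/H$, $n\ge SA/48$ and (3) proves part (c). ∎

**Lemma 3 (The targets are attainable).** *For all $\theta$, $g$ and $x$, some policy that uses only plain actions has $\phi(\pi)=t_\phi$ for every $\phi\in\Phi$.*

*Proof.* Move to the leaf of $g$ and play its action until the process leaves. At $y_{j,\sigma}$, randomize so that the mean sign of the action is
$$\frac{\sigma x_j}{2(1+\sigma\eta\theta_{g,j})}\in[-1,1].$$
The normalized occupancy of $g$ is $\kappa$, which gives the address targets. The normalized occupancy of $y_{j,\sigma}$ is $\gamma\kappa p_g(j,\sigma)$. Multiplying it by the mean sign gives $\gamma\kappa\sigma x_j/(4m)$. Summing this against $\omega_j\sigma$ gives the pinning targets, and summing it against $1$ gives the probe target. ∎

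**Lemma 4 (A faithful policy reveals a correlation).** *There is a real-valued function $Z$ of the policy, not depending on $\theta$, such that every $\pi$ that is faithful to $(g,x)$ under $P_\theta$ satisfies*
$$\Big|Z(\pi)-\frac{\langle\theta_g,x\rangle}m\Big|\le\frac18 .$$

*Proof.* Start $\pi$ at the root. Let $E_{g',t}$ be the event that it plays gadget $g'$ at time $t$. Define
$$w_{g'}=\frac{1-\gamma}\kappa\sum_t\gamma^t\Pr(E_{g',t}),$$
$$\xi_{g'}(j,\sigma)=\frac{1-\gamma}\kappa\sum_t\gamma^t\Pr(E_{g',t})\ \mathbb E\Big[(1-\gamma)\sum_{i\ge0}\gamma^i\operatorname{sgn}(a_{t+1+i})\ \Big|\ E_{g',t},\ s_{t+1}=y_{j,\sigma}\Big].$$
Then $\sum_{g'}w_{g'}=1$ and $|\xi_{g'}(j,\sigma)|\le w_{g'}$.

The parameter $\theta$ affects only the destination of the single exit from the leaf. Given the gadget, that destination is independent of the earlier history. Hence $w$ and $\xi$ do not depend on $\theta$, even for mixtures and history-dependent policies.

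Put
$$u_{g',j}=\frac{\xi_{g'}(j,1)-\xi_{g'}(j,-1)}2,\qquad v_{g',j}=\frac{\xi_{g'}(j,1)+\xi_{g'}(j,-1)}2,\qquad Z(\pi)=-\frac2{\eta m}\sum_{g',j}v_{g',j}.$$
Both $|u_{g',j}|$ and $|v_{g',j}|$ are at most $w_{g'}$. The sign-weighted normalized occupancy of $y_{j,\sigma}$ is $\gamma\kappa\sum_{g'}p_{g'}(j,\sigma)\xi_{g'}(j,\sigma)$. Therefore
$$\phi_\omega(\pi)=\frac{\gamma\kappa}m\langle\omega,\bar u\rangle,\qquad\text{where }\ \bar u_j=\sum_{g'}(u_{g',j}+\eta\theta_{g',j}v_{g',j}),\tag{6}$$
$$\phi_*(\pi)=\frac{\gamma\kappa}m\sum_{g',j}(v_{g',j}+\eta\theta_{g',j}u_{g',j}).\tag{7}$$

*Address.* We have $\phi_k(\pi)=\kappa\sum_{g'}w_{g'}\chi_k(g')$. The distance of the code gives
$$10^{-3}\ge\frac1\ell\sum_k\chi_k(g)\big(t_{\phi_k}-\phi_k(\pi)\big)\ge\frac\kappa2(1-w_g).$$
Hence $1-w_g\le0.006$.

*Pinning.* By (6) and $\gamma\kappa\ge1/3$, we have $\langle\omega,\bar u-x/2\rangle\le\tau m$ for all $\omega\in\mathcal W$. Then (4) gives
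$$\frac1m\|\bar u-x/2\|_1\le\tau\sqrt{m_0}\le\tau/\eta=0.01 .$$
Also $|\bar u_j-u_{g,j}|\le(1-w_g)+\eta\le0.016$. So $\|u_g-x/2\|_1/m\le0.026$. Adding the contribution of the other gadgets, we obtain
$$\Big|\frac1m\sum_{g'}\langle\theta_{g'},u_{g'}\rangle-\frac{\langle\theta_g,x\rangle}{2m}\Big|\le0.026+0.006=0.032 .$$

*Probe.* By (7) and $\gamma\kappa\ge1/3$,
$$\Big|\frac{Z(\pi)}2-\frac1m\sum_{g'}\langle\theta_{g'},u_{g'}\rangle\Big|\le\frac\tau\eta=0.01 .$$

The last two bounds give $|Z(\pi)-\langle\theta_g,x\rangle/m|\le0.084<1/8$. ∎

**Lemma 5 (Counting the queries).** *Let a $(Q,q)$-learner have $q\le H/(8\eta^2)$. Suppose that, for every $\theta$, its record $\mathcal D$ has the following property with probability at least $0.9$: each request $(g,x)$ receives a faithful policy with conditional probability at least $0.9$. Then $Q\ge nmH/(6\eta^2)$.*

*Proof.* We first remove the fresh queries. Let $P_0$ be the known kernel obtained by setting $\theta=0$. Run the answering stage on $\mathcal D$ and request $(g,x)$, drawing its fresh samples from $P_0$. Let $M_{g,x}$ be the smallest median of the resulting value $Z(\pi)$. It is a function of $\mathcal D$ alone.

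Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\big(P_\theta(\cdot|s,a)\,\|\,P_0(\cdot|s,a)\big)\le\eta^2/H$$
for every pair $(s,a)$. By the chain rule and Pinsker's inequality, the real and simulated answers are at total variation distance at most $\sqrt{q\eta^2/(2H)}\le1/4$.

Suppose that $\mathcal D$ has the stated property. Then each simulated answer is faithful under $P_\theta$ with probability at least $0.65$. By Lemma 4,
$$|M_{g,x}-\langle\theta_g,x\rangle/m|\le1/8\qquad\text{for all }g\text{ and }x.$$

Let $\hat\theta_g$ maximize $M_{g,x}$ over $x$. Then $M_{g,\hat\theta_g}\ge M_{g,\theta_g}\ge7/8$, so $\langle\theta_g,\hat\theta_g\rangle/m\ge3/4$. Thus $\hat\theta_g$ has at most $m/8$ wrong coordinates. For every $\theta$, the expected fraction of wrong coordinates of $\hat\theta$ is therefore at most $1/8+1/10<1/4$.

We finish with Assouad's method. Let $\mathbb P_\theta$ be the law of $\mathcal D$. Let $N_g$ count the first-stage queries to all versions of gadget $g$, and let $\theta^{g,j}$ be $\theta$ with coordinate $(g,j)$ flipped. The chain rule for adaptive queries gives
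$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{g,j}})\le\mathbb E_\theta[N_g]\,\frac\eta{Hm}\log\frac{1+\eta}{1-\eta}\le\frac{3\eta^2\,\mathbb E_\theta[N_g]}{Hm}.$$
Since $\sum_gN_g\le Q$, the average over the $nm$ coordinates is at most $3\eta^2Q/(Hnm)$.

For uniform $\theta$, coordinate $(g,j)$ is wrong with probability at least $\frac12\big(1-\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{g,j}})\big)$. Averaging over coordinates and applying Pinsker's and Jensen's inequalities gives
$$\frac14\ge\frac12\left(1-\sqrt{\frac{3\eta^2Q}{2Hnm}}\right).$$
This rearranges to $Q\ge nmH/(6\eta^2)$. ∎

**Remark 1 (Max-min objectives).** In the variant that starts at the root, take $\psi=0$, $\Delta=3\epsilon/2$ and weights $w_\phi=1/(1+t_\phi)\in[2/3,2]$. The policy of Lemma 3 has $\min_\phi w_\phi V^\pi_{c_\phi}=H/4$. Any $\epsilon$-optimal policy for this objective therefore has $V^\pi_{c_\phi}\ge b_\phi-\Delta$ for all $\phi$, and is faithful. By Lemma 5, the bound of Theorem 3(c) also applies to serving all max-min objectives with weights in $[2/3,2]$.

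## D Bounds under Strict Feasibility (proof of Theorem 4)

*Proof.* For parts (a) and (b), put $\Delta=5\alpha=\epsilon\zeta/(2H)$, and let $(\rho,b)$ be admissible. Consider the mixture that follows a policy of margin at least $\zeta$ with probability $\Delta/\zeta\le1/2$, and an optimal policy otherwise. It satisfies the thresholds $b+\Delta$. Hence that request is feasible, and
$$V^*(\rho,b+\Delta)\ge V^*(\rho,b)-H\Delta/\zeta=V^*(\rho,b)-\epsilon/2 .$$

By Theorem 1, the answer to $(\rho,b+\Delta)$ has constraint values at least $b+\Delta-4\alpha\ge b$. Its reward value is at least $V^*(\rho,b)-\epsilon/2-\Delta\ge V^*(\rho,b)-\epsilon$. The query counts are those of Theorem 3(a) and (b) at accuracy $\Delta$.

For part (c), use the family of Appendix C with varying thresholds, $\psi=\zeta/H$ and $\Delta=\epsilon\zeta/H$. Every request $(g,x)$ has Slater constant $\zeta$ and optimal value $H$, so it is admissible. A correct answer satisfies (5) with $\epsilon'=0$, and is therefore faithful.

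By Lemma 5 with $\eta=3600\epsilon\zeta/H^2$, any universal learner with $q\le H/(8\eta^2)$ has
$$Q\ge\frac{nmH}{6\eta^2}=\Omega\left(D^-(\epsilon\zeta/H)\,\frac{SAH^5}{\epsilon^2\zeta^2}\right),$$
where we used (3) and $n\ge SA/48$. ∎
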